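\documentclass[12pt]{article}
\usepackage[total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[bf,tiny]{titlesec}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\parhead}[1]{\vspace{0.1in}\noindent\textbf{#1}.\,\,}
\newcommand{\doa}{\mathrm{do}_\epsilon(a_\star)}
\newcommand{\s}{\,;\,}
\newcommand{\pr}{\mathrm{p}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Identifying the Causal Effects of T Cell Receptors\\ Without Graphical Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
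Can observational data reveal what would happen if patients were given a new T cell receptor (TCR)? Weinstein, Wood and Blei showed that it can, by adjusting for a fitness function recovered from each patient's repertoires before and after selection. Their proof rests on a collapsing theorem for hierarchical causal models and on the $\sigma$-calculus for soft interventions. Here, we give a proof in three short steps that needs neither. A two-term inequality takes the limit of infinitely many cells. One classical conditional expectation identity, used with and without treatment, then gives the formula. We also examine the convention that sets unobservable fitness values to one. We show that it can bias the formula, and we find the exact worst-case error.
\end{abstract}

T cells detect disease through their receptors, and the repertoire of TCRs differs from one patient to the next. To design a therapy, one would like to know how outcomes would change if a chosen TCR were added to these repertoires. Comparing patients who carry the TCR with patients who lack it does not settle the matter, because past exposures influence both the repertoire and the outcome.

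\citet{WWB} resolve this problem with an identification theorem. In their model, confounders reach the repertoire only through the fitness that selection assigns to each sequence. Fitness can be computed by comparing the mature repertoire with the pre-selection repertoire. Their Theorem~1 says that adjusting for it gives the causal effect.

How much theory does this result require? The original proof first adds a latent interference variable, to put the model in the form studied by \citet{WB}. It then invokes that paper's collapsing theorem, marginalizes the resulting graph, and applies two rules of the $\sigma$-calculus of \citet{CB}. The collapsing theorem and the calculus are results about general graphs, and their proofs carry most of the argument.

We work instead with a single number, the probability that the outcome falls in a given set after treatment. This number is the mean of a bounded random variable. We can pass to its limit, and evaluate that limit, without transforming the model.

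\parhead{Contribution} We prove the identification theorem, including the passage from finite to infinite repertoires, using only Pinsker's inequality, bounded convergence and conditioning (Theorem~\ref{thm:id}). The proof covers the whole outcome distribution and any countable sequence space. It lets the numbers of pre-selection and mature cells grow separately, where the original proof takes them to be equal. We then determine when the formula remains valid if part of the fitness function cannot be recovered (Proposition~\ref{prop:support}). This second result is not needed for the first.

\parhead{Related Work} The model and the theorem are due to \citet{WWB}, who build on the selection model of \citet{Elhanati}. Theirs is the only earlier proof of the hierarchical statement that we know. \citet{Aiad} automate identification in hierarchical causal models, again by collapsing the graph and applying do-calculus.

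For models without hierarchy, the closest work is on control variables. \citet{BP} and \citet{IN} identify effects by conditioning on a variable that makes the treatment independent of the confounder, and the latter include policies that transform the treatment. \citet{PR} give general conditions for such a variable to be valid, and \citet{WWB} point out that fitness is an example. Our identity~\eqref{eq:key} is the standard control variable calculation, which also underlies back-door adjustment \citep{Pearl}, and we claim no novelty for it. These results do not address the limit of infinitely many cells. Our simplification is to join the calculation to an elementary coupling bound, so that both general theorems can be dropped.

Another line of work studies interventions that modify the treatment a patient would otherwise receive \citep{DV,HR}. Adding a TCR is one of these. As in that literature, we use positivity to ensure that the data determine the outcome regression at the modified treatments; see \citet{Koo} for a recent discussion.

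\section{Deriving the Effects of TCRs}

We begin with the model and its assumptions (Section~\ref{sec:model}). Next we state the identification theorem and explain why it holds (Section~\ref{sec:id}). Last, we ask what happens when some fitness values are hidden (Section~\ref{sec:support}).

\subsection{A Model of Selection and Outcomes} \label{sec:model}

Patients are independent and identically distributed, so we describe just one. Let $\X$ be the countable set of TCR sequences. All variables take values in standard Borel spaces, and all mechanisms are probability kernels.
\begin{itemize}[leftmargin=*]
\item \textit{Confounder and fitness: $U$ and $R$.} The confounder $U$ is hidden. It influences the fitness function $R:\X\to[0,\infty)$.
\item \textit{Pre-selection repertoire: $Q^z$.} This is a random distribution on $\X$, independent of $(U,R)$. It generates $b$ cells.
\item \textit{Mature repertoire: $Q^a_b$.} This distribution develops from those $b$ cells and the fitness. It generates $m$ cells.
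\item \textit{Outcome: $Y$.} This real number depends on the mature cells and the confounder.
\end{itemize}

\begin{definition}[Hierarchical model] \label{def:finite}
Draw $(U,R)\sim\pr(u)\pr(r\mid u)$ and, independently, $Q^z\sim\pr(q^z)$. Then draw, in order,
\begin{align*}
Z_1,\dots,Z_b &\overset{iid}{\sim} Q^z, & Q^a_b &\sim \pr(q^a\mid Z_{1:b},R),\\
A_1,\dots,A_m &\overset{iid}{\sim} Q^a_b, & Y &\sim \pr(y\mid A_{1:m},U).
\end{align*}
\end{definition}

\parhead{The infinite repertoire limit} The \emph{collapsed model} keeps the same $(U,R,Q^z)$ and omits the cells. Its mature repertoire $Q^a$ is given by the following rule, and its outcome is $Y\sim\pr(y\mid Q^a,U)$.

\begin{assumption}[Selection] \label{asm:selection}
Almost surely, $Q^a=\f(Q^z,R)$, where
\[
\f(q,r)(x)=\frac{r(x)q(x)}{\sum_{x'\in\X}r(x')q(x')}
\]
and the denominator is finite. Fitness is measured relative to a reference sequence $x_0$, with $R(x_0)=1$ and $Q^z(x_0)>0$.
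\end{assumption}

\begin{assumption}[Convergent mechanisms] \label{asm:limit}
The two mechanisms that depend on cells converge to their collapsed counterparts in Kullback--Leibler (KL) divergence. That is, for fixed $q$, $r$ and $u$, with the cells drawn i.i.d.\ from $q$,
\[
\mathrm{KL}\big(\delta_{\f(q,r)}\,\|\,\pr(q^a\mid Z_{1:b},r)\big)\to0,
\qquad
\mathrm{KL}\big(\pr(y\mid q,u)\,\|\,\pr(y\mid A_{1:m},u)\big)\to0
\]
in probability as $b,m\to\infty$.
\end{assumption}

\noindent \citet{WWB} assume KL convergence in order to apply the collapsing theorem. Its precise form does not matter for our proof. The convergence may instead be in mean, the arguments of KL may be reversed, or the cells may be averaged out first. It is needed only at almost all the parent values that arise in the collapsed model under the intervention.

\parhead{Recovering fitness} Infinitely many sequences reveal the distributions they were drawn from, so the data in the collapsed model are $(Q^z,Q^a,Y)$. From them we can compute
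\begin{equation} \label{eq:ratio}
\hat R(x)=\frac{Q^a(x)/Q^z(x)}{Q^a(x_0)/Q^z(x_0)} \quad\text{if } Q^z(x)>0,
\qquad \hat R(x)=1 \quad\text{otherwise}.
\end{equation}
The denominator of $\f$ cancels in this ratio, so $\hat R(x)=R(x)$ whenever $Q^z(x)>0$. The original theorem is proved under a convention that covers the remaining sequences.

\begin{assumption}[Support convention] \label{asm:support}
Almost surely, $R(x)=1$ whenever $Q^z(x)=0$. Equivalently, $\hat R=R$.
\end{assumption}

\parhead{Intervention} Fix a sequence $a_\star$ and a dose $\epsilon\in[0,1]$, and write
\[
Tq=(1-\epsilon)q+\epsilon\delta_{a_\star}.
\]
The intervention $\doa$ applies $T$ to the mature repertoire distribution and leaves every other mechanism in place. (One may first redraw the mature repertoire from its law given $R$, as in the original formal definition. This amounts to using an independent copy of $Q^z$ and its cells, so it gives the same outcome distribution.)

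Fix a Borel set $B$ of outcomes. Let $k_m(q,u)$ be the probability that $Y\in B$ when the confounder is $u$ and $m$ mature cells are drawn from $q$. Let $k(q,u)=\pr(B\mid q,u)$ be its counterpart in the collapsed model. By definition, the causal effects in the two models are
\begin{equation} \label{eq:effects}
\pr_{b,m}(B\s\doa)=\E[k_m(TQ^a_b,U)],
\qquad
\pr(B\s\doa)=\E[k(TQ^a,U)].
\end{equation}

\subsection{Identifying the Effect Directly} \label{sec:id}

Both expressions in \eqref{eq:effects} involve the hidden $U$. We want to replace them with an average of the observable regression in the collapsed model,
\[
\mu(q,r)=\PP(Y\in B\mid Q^a=q,\ \hat R=r).
\]
We say that \emph{positivity} holds if every set of probability zero for $(Q^a,\hat R)$ also has probability zero for $(TQ^a,\hat R)$. \citet{WWB} write positivity as $\pr(q^a=q^a_\star\mid r)>0$ for almost all treated pairs $(q^a_\star,r)$. Appendix~\ref{apx:positivity} checks that their condition suffices, whether $\pr$ denotes a mass or a density.

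\begin{theorem}[Adjusting for fitness identifies the effect; \citealp{WWB}] \label{thm:id}
Suppose Assumptions~\ref{asm:selection}--\ref{asm:support} and positivity hold. Then, for every Borel set $B$ and every version of $\mu$,
\begin{equation} \label{eq:id}
\lim_{b,m\to\infty}\pr_{b,m}(B\s\doa)=\pr(B\s\doa)
=\int\mu\big((1-\epsilon)q+\epsilon\delta_{a_\star},r\big)\,\pr(\di q,\di r),
\end{equation}
where $\pr(\di q,\di r)$ is the law of $(Q^a,\hat R)$, obtained from that of $(Q^a,Q^z)$ through \eqref{eq:ratio}. The second equality does not require Assumption~\ref{asm:limit}.
\end{theorem}

\noindent Appendix~\ref{apx:id} gives the proof. Setting $g(q,r)=\int k(q,u)\,\pr(\di u\mid r)$, it checks the three links of the chain
\[
\E[k_m(TQ^a_b,U)]\;\longrightarrow\;\E[k(TQ^a,U)]\;=\;\E[g(TQ^a,R)]\;=\;\E[\mu(TQ^a,R)].
\]
The arrow is bounded convergence. The first equality holds because, among patients of equal fitness, the repertoire says nothing about the confounder. The second holds because the same is true without treatment, which makes $g$ the regression we observe.

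The form of $T$ plays no part in the argument. Taking $T$ to be constant gives the companion result of \citet{WWB} on hard interventions, their Theorem~S1.

\subsection{Allowing for Unseen Fitness} \label{sec:support}

Assumption~\ref{asm:support} is automatic if $Q^z$ has full support. \citet{WWB} argue that it is harmless in general: fitness outside the support has no downstream effect, so $\hat R$ should be able to stand in for $R$. However, treatment can introduce a sequence that the patient never generated. The formula then compares this patient, whose fitness was \emph{filled in} as one, with patients whose fitness was \emph{measured} as one. These groups can differ in their confounders.

The next result gives the size of the resulting error. Only the added sequence matters.

\begin{proposition}[The error from unseen fitness has a sharp bound] \label{prop:support}
In the collapsed model, suppose Assumption~\ref{asm:selection} and positivity hold, and let $0<\epsilon<1$. Then
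\[
\big|\pr(B\s\doa)-\E[\mu(TQ^a,\hat R)]\big|\le\eta,
\qquad
\eta=\PP\big(Q^z(a_\star)=0\big)\,\PP\big(R(a_\star)\ne1\big).
\]
For any laws of $Q^z$ and $R$ that meet these hypotheses, some confounder, outcome mechanism and set $B$ give equality.
\end{proposition}

\noindent Appendix~\ref{apx:support} gives the proof, along with an example in which the true probability is $1/2$ and the formula returns $1/4$. So Assumption~\ref{asm:support} cannot simply be deleted. It can be replaced by the condition that almost every patient can generate $a_\star$, however the rest of the support varies.

\section{Discussion}

We derived the identification formula for TCR effects directly from the mechanisms of the hierarchical model. Each assumption has one job. Mechanism convergence supplies the limit. Independence of the pre-selection repertoire lets us integrate out the confounder. The selection rule and the support convention make fitness observable, and positivity carries the regression over to treated repertoires.

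\parhead{Assumptions and limitations} Our argument is specific to this model, and it does not reprove the general collapsing theorem or the $\sigma$-calculus. We keep the biological assumptions of the original work. We also keep KL convergence, which is restrictive here: the limiting selection rule is deterministic, so $Q^a_b$ must equal $Q^a$ exactly with probability tending to one. This restriction is easy to exchange for continuity. If $Q^a_b\to Q^a$ almost surely in $\ell^1$, and $k_m(q',u)\to k(q,u)$ as $m\to\infty$ and $q'\to q$, then bounded convergence again gives the first equality in \eqref{eq:id}.

\parhead{Future work} Engineered receptors may lie outside some patients' pre-selection repertoires. Proposition~\ref{prop:support} bounds the resulting bias at the population level. It would be useful to combine this bound with the error of estimating fitness from finitely many sequences.

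\begin{thebibliography}{99}

\bibitem[Aiad et~al.(2026)]{Aiad}
J.~Aiad, A.~Drali, A.~El~Ouadrhiri, A.~Ettahiri, Y.~Oufqir, S.~Patry, D.~Cortes, M.~Clausel, and E.~Devijver.
Scalable and versatile identification for hierarchical structural causal models: A new look at Project STAR. arXiv:2608.24500, 2026.

\bibitem[Blundell and Powell(2003)]{BP}
R.~Blundell and J.~L. Powell.
Endogeneity in nonparametric and semiparametric regression models. In \emph{Advances in Economics and Econometrics}, volume~II. Cambridge University Press, 2003.

\bibitem[Correa and Bareinboim(2020)]{CB}
J.~Correa and E.~Bareinboim.
A calculus for stochastic interventions: Causal effect identification and surrogate experiments. In \emph{AAAI Conference on Artificial Intelligence}, 2020.

\bibitem[D\'iaz and van~der Laan(2012)]{DV}
I.~D\'iaz Mu\~noz and M.~van~der Laan.
Population intervention causal effects based on stochastic interventions. \emph{Biometrics}, 68(2):541--549, 2012.

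\bibitem[Elhanati et~al.(2014)]{Elhanati}
Y.~Elhanati, A.~Murugan, C.~G. Callan, T.~Mora, and A.~M. Walczak.
Quantifying selection in immune receptor repertoires. \emph{Proceedings of the National Academy of Sciences}, 111(27):9875--9880, 2014.

\bibitem[Haneuse and Rotnitzky(2013)]{HR}
S.~Haneuse and A.~Rotnitzky.
Estimation of the effect of interventions that modify the received treatment. \emph{Statistics in Medicine}, 32(30):5260--5277, 2013.

\bibitem[Imbens and Newey(2009)]{IN}
G.~W. Imbens and W.~K. Newey.
Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77(5):1481--1512, 2009.

\bibitem[Koo et~al.(2026)]{Koo}
T.~Koo, E.~A. Stuart, K.~E. Rudolph, and C.~H. Miles.
Causal effects of modified treatment policies under positivity violations: Partial identification and inference. arXiv:2608.23971, 2026.

\bibitem[Pearl(2009)]{Pearl}
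J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem[Puli and Ranganath(2020)]{PR}
A.~Puli and R.~Ranganath.
General control functions for causal effect estimation from instrumental variables. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Weinstein and Blei(2026)]{WB}
E.~N. Weinstein and D.~M. Blei.
Hierarchical causal models. \emph{Journal of Machine Learning Research}, 27(37):1--73, 2026.

\bibitem[Weinstein et~al.(2024)]{WWB}
E.~N. Weinstein, E.~B. Wood, and D.~M. Blei.
Estimating the causal effects of T cell receptors. arXiv:2410.14127, 2024.

\end{thebibliography}

\appendix

\section{Details on Identification}

\subsection{Proof of Theorem~\ref{thm:id}} \label{apx:id}

We use Pinsker's inequality: $|P(C)-P'(C)|\le\sqrt{\mathrm{KL}(P\,\|\,P')/2}$ for any probability measures $P,P'$ and any event $C$ \citep[Lemma~2.5]{Tsybakov}.

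\begin{proof}
\textit{Step 1: take the limit.} Apply Pinsker's inequality to the two divergences in Assumption~\ref{asm:limit}, with $C=\{\f(q,r)\}$ and $C=B$ respectively. Differences of probabilities are bounded, so they still tend to zero after averaging. This gives $\PP(Q^a_b\ne Q^a)\to0$ and $k_m\to k$ pointwise. Since $k_m$ and $k$ take values in $[0,1]$,
\[
\big|\E[k_m(TQ^a_b,U)]-\E[k(TQ^a,U)]\big|
\le\PP(Q^a_b\ne Q^a)+\E\big|(k_m-k)(TQ^a,U)\big|\to0.
\]
By \eqref{eq:effects}, this is the first equality in \eqref{eq:id}.

\textit{Step 2: integrate out the confounder.} Let $g(q,r)=\int k(q,u)\,\pr(\di u\mid r)$. Because $Q^z$ is independent of $(U,R)$, the law of $U$ given $(Q^z,R)$ is $\pr(\di u\mid R)$. Because $Q^a$ is a function of $(Q^z,R)$, at every dose we have
\begin{equation} \label{eq:key}
\E[k(TQ^a,U)\mid Q^z,R]=g(TQ^a,R).
\end{equation}
Taking expectations gives $\pr(B\s\doa)=\E[g(TQ^a,R)]$.

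\textit{Step 3: read $g$ from the data.} At dose zero, \eqref{eq:key} says that $\PP(Y\in B\mid Q^z,R)=g(Q^a,R)$. Condition both sides on $(Q^a,R)$, which equals $(Q^a,\hat R)$. We find that $\mu=g$ almost surely at $(Q^a,R)$, and hence, by positivity, almost surely at $(TQ^a,R)$. So $\E[g(TQ^a,R)]=\E[\mu(TQ^a,\hat R)]$, which is the integral in \eqref{eq:id}.
\end{proof}

\subsection{Positivity} \label{apx:positivity}

Here we translate the original condition, that $\pr(q^a=q^a_\star\mid r)>0$ almost surely at $(q^a_\star,r)=(TQ^a,R)$. Let $N$ be a null set for $(Q^a,R)$. For almost every $r$, its section $N_r$ is null for $Q^a$ given $R=r$.

If $\pr$ denotes probability mass, then $N_r$ contains no point of positive mass, so $TQ^a$ almost surely avoids it. If the conditional laws of $Q^a$ and $TQ^a$ have densities with respect to a common measure, then that measure vanishes on the part of $N_r$ where $\pr(q\mid r)>0$. Again $TQ^a$ almost surely avoids $N_r$. In both cases, integrating over $r$ gives positivity as we defined it.

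It may also be that only $Q^a$ has a density, as with a hard intervention on a continuously distributed repertoire. The formula can then evaluate $\mu$ on a null set, so a version must be specified. For the usual version, the ratio of the model's densities, we have
\[
\mu(q,r)=\frac{\int k(q,u)\,\pr(q\mid r)\,\pr(\di u\mid r)}{\pr(q\mid r)}=g(q,r)
\qquad\text{wherever } \pr(q\mid r)>0.
\]
The original condition then gives the conclusion of Step~3 at once.

\subsection{Proof of Proposition~\ref{prop:support}} \label{apx:support}

We repeat Steps~2 and~3 as though the fitness of $a_\star$ were known, and then account for the event on which $\hat R$ gets it wrong.

\begin{proof}
Let $S=\{a_\star\}\cup\{x:Q^z(x)>0\}$, viewed as a random element of $\{0,1\}^{\X}$. Let $R'$ equal $R$ on $S$ and one elsewhere. Then $Q^a$ and $\hat R$ are functions of $(Q^z,R')$. Moreover, $R'\ne\hat R$ exactly when $Q^z(a_\star)=0$ and $R(a_\star)\ne1$. By independence, this event has probability $\eta$.

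Since $S$ is a function of $Q^z$, conditioning on $S$ leaves $Q^z$ independent of $(U,R)$, and hence of $(U,R')$. So the law of $U$ given $(Q^z,R')$ is $\pr(\di u\mid S,R')$. Define
\begin{align*}
s(q,r)&=\{a_\star\}\cup\{x: q(x)>0\text{ or }r(x)=0\},\\
h(q,r)&=\int k(q,u)\,\pr\big(\di u\mid S=s(q,r),\,R'=r\big).
\end{align*}
Consider $x\ne a_\star$. If $Q^z(x)>0$, then $Q^a(x)>0$ or $R'(x)=0$. If $Q^z(x)=0$, then $Q^a(x)=0$ and $R'(x)=1$. Also, $T$ multiplies $Q^a(x)$ by $1-\epsilon>0$. Therefore $s(Q^a,R')=s(TQ^a,R')=S$, and as in \eqref{eq:key},
\begin{equation} \label{eq:support}
\PP(Y\in B\mid Q^z,R')=h(Q^a,R'),
\qquad
\pr(B\s\doa)=\E[h(TQ^a,R')].
\end{equation}

On the event $\{Q^a(a_\star)>0\}$ we have $R'=\hat R$. Multiply the first identity in \eqref{eq:support} by the indicator of this event, and condition on $(Q^a,\hat R)$. This shows that
\[
\{(q,r): q(a_\star)>0,\ \mu(q,r)\ne h(q,r)\}
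\]
is a null set for $(Q^a,\hat R)$. By positivity it is null for $(TQ^a,\hat R)$ too. As $(TQ^a)(a_\star)\ge\epsilon>0$, we get $\E[\mu(TQ^a,\hat R)]=\E[h(TQ^a,\hat R)]$. Since $0\le h\le1$, this differs from $\E[h(TQ^a,R')]$ by at most $\PP(R'\ne\hat R)=\eta$.

For equality, take $U=R$, $Y=\mathbb{I}[U(a_\star)\ne1]$ and $B=\{1\}$. Treatment has no effect, so $\pr(B\s\doa)=\PP(R(a_\star)\ne1)$. On $\{Q^a(a_\star)>0\}$ we have $Y=\mathbb{I}[\hat R(a_\star)\ne1]$. Applying positivity as above,
\[
\E[\mu(TQ^a,\hat R)]=\PP\big(\hat R(a_\star)\ne1\big)=\PP\big(R(a_\star)\ne1\big)-\eta. \qedhere
\]
\end{proof}

\parhead{An example with nonzero error} Let all repertoires be supported on two sequences, $x_0$ and $a_\star$, and take $\epsilon=1/10$. Let $R(a_\star)$ be uniform on $\{1,2\}$, with $R=1$ elsewhere. Let $Q^z(a_\star)$ be zero with probability $1/2$, and spread the remaining probability over $D=\mathbb{Q}\cap(0,1)$ so that every point has positive mass.

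Selection maps $t=Q^z(a_\star)$ to $t$ or to $2t/(1+t)$, and both maps are bijections of $D$. Hence $(Q^a(a_\star),\hat R(a_\star))$ has positive mass at every point of $D\times\{1,2\}$. After treatment the pair always lies in this set, so positivity holds, even in the sense of point masses. Here $\eta=1/4$. With the outcome constructed above, the true probability is $1/2$ and the formula gives $1/4$.

The example is also a limit of hierarchical models as in Assumption~\ref{asm:limit}. The outcome ignores the cells. For maturation, draw $\tilde Q$ from the posterior of $Q^z$ given $Z_{1:b}$, and set $Q^a_b=\f(\tilde Q,R)$. The variable $Q^z$ is discrete and is determined by the infinite sample, so by martingale convergence the posterior mass of its true value tends to one almost surely. The first divergence in Assumption~\ref{asm:limit} is minus the logarithm of this mass, and so it tends to zero.

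\end{document}
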